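# Path Sampling Across Dimensions: The Asymptotic Minimax Error of Bayes Factors Computed from Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bayes factor for $d$ point restrictions is a ratio of normalizing constants of densities whose dimensions differ by $d$. We study its estimation from exact independent draws of the submodels that impose some of the restrictions. We assume that, after scaling, any one restriction multiplies the constant of any submodel by a factor in $[b,1]$. We also assume moment conditions that hold for bounded factors and for posteriors with bounded curvature in the tested parameters. The shared parameters may have any dimension, and the posterior may be multimodal. Imposing the restrictions in a fixed order gives a worst-case asymptotic relative mean-square error of $d^2(1-b)/b$. We show that the minimax value, among procedures based on the one-step estimates that each draw supplies, is $\{4+o(1)\}\,d(1-b)/b$ as $d\to\infty$. If only $R$ submodels may be used, with $d^2\le R\le 2^d$, it has order $d^2/\log R$. Without asymptotics, $O(d^{3/2}\varepsilon^{-2}\log^3(d/\varepsilon))$ draws give relative error $\varepsilon$ with probability $3/4$ for fixed $b$.

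*Key words and phrases:* Bayes factor, bridge sampling, minimax risk, nested models, path sampling, pinning lemma, Savage–Dickey ratio, size bias.

## 1. Introduction

Suppose that a model has parameters $\theta$ and $\psi\in R^d$, with unnormalized posterior $p(\theta,\psi)$, and that the hypothesis $\psi=0$ is to be tested. When the null prior is obtained by conditioning, the Bayes factor equals, up to a prior ordinate,

$$r=\frac{\int p(\theta,0)\,d\theta}{\int p(\theta,\psi)\,d\theta\, d\psi} \tag{1.1}$$

(Dickey (1971); Verdinelli and Wasserman (1995)). Any other null prior contributes one further ratio, between densities of equal dimension.

Chen and Shao (1997) carried importance sampling, ratio importance sampling and the bridge sampling of Meng and Wong (1996) over to this problem by attaching a weight density for $\psi$ to the smaller model. They proved that the best weight is the conditional posterior of $\psi$ given $\theta$, and that with this weight the extra dimensions add no error. That weight, however, contains an unknown $d$-dimensional integral. They also judged path sampling (Gelman and Meng (1998)) to be infeasible, for want of a path between the dimensions. This leaves open what the extra dimensions cost when the integral is not given.

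A natural resource is the family of $2^d$ submodels that set some coordinates of $\psi$ to zero. Each can be simulated by a reduced run of the Gibbs sampler for the full model. Chib (1995) passes through such submodels in a fixed order and multiplies the estimated ordinates. Even when each step is easy, relative error $\varepsilon$ then takes of order $d^2/\varepsilon^2$ draws, because $d$ ordinates must each have variance $\varepsilon^2/d$.

The same quadratic cost arises in the reductions from counting to sampling of Jerrum, Valiant and Vazirani (1986) and Jerrum (1995). Anand et al. (2025) and Chen, Chen, Liu and Zhang (2026) obtain subquadratic running times for sparse spin systems with decay of correlations. We know of no published subquadratic bound for general models with prescribed restrictions. Near-linear bounds are known when one can draw from a continuum of tempered densities (Štefankovič, Vempala and Vigoda (2009); Huber (2015); Kolmogorov (2018)), but those densities are not submodels and need different samplers.

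We prove three main results under Conditions (A) and (B) of Section 2. In particular, every scaled one-step ratio, in every submodel, is assumed to lie in $[b,1]$.

1. As the number of draws grows with $d$ fixed, the minimax asymptotic relative mean-square error is at most $4d(1-b)/b$. The constant is sharp as $d\to\infty$, and independent restrictions are asymptotically least favorable.
2. With at most $R$ submodels, where $d^2\le R\le2^d$, the minimax value has order $d^2/\log R$, even if the submodels are chosen adaptively.
3. At every accuracy $\varepsilon$, of order $d^{3/2}/\varepsilon^2$ draws suffice, up to logarithms.

One draw estimates the effects of all the remaining restrictions at once, and averaging over random orders uses all these estimates. The difficulty is that they may be strongly correlated. The pinning lemma (Montanari (2008); Raghavendra and Tan (2012); see also Anari, Gao and Rubinstein (2024)) controls correlations when coordinates are fixed at values drawn from the distribution itself. It does not apply to a prescribed null value. We instead bias the *order* toward the restrictions that the current submodel favors. Correlation then moves a bounded quantity in one direction, so there cannot be much of it along the path. Random paths are classical in counting (Knuth (1975)), and averages over orders appear in Owen (1972) and Fong and Holmes (2020). The new ingredient is this effect of the bias.

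Section 2 introduces the conditions and the estimators. Section 3 determines the minimax errors, and Section 4 gives procedures that use polynomially many draws. Section 5 contains examples, and Section 6 states what remains open.

## 2. Monte Carlo Estimators

For $S\subset[d]=\{1,\ldots,d\}$, let $\pi_S$ be the submodel that imposes the restrictions in $S$, and let $c_S\in(0,\infty)$ be its normalizing constant. The target is $r=c_{[d]}/c_\emptyset$. Indices outside $S$ are called free, their number is $j=d-|S|$, and sums over $i$ and $l$ run over free indices. Write $S+i$ for $S\cup\{i\}$, and put

$$m_i(S)=\frac{c_{S+i}}{c_S},\qquad m_{il}(S)=\frac{c_{S+i+l}}{c_S}=m_i(S)\,m_l(S+i)\quad(i\ne l).$$

A draw from $\pi_S$ yields a vector $f=(f_i)_{i\notin S}$ of one-step estimates. Let $\mathcal M(d,b)$ be the class of models that satisfy the following conditions for every $S$.

**(A)** For each free $i$, $\;E_Sf_i=m_i(S)\in[b,1]$ and $E_S\,e^{|f_i|}\le4$.

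**(B)** For every real vector $x$,
$$E_S\Big(\sum_i x_if_i\Big)^2\le\sum_{i\ne l}x_ix_l\,m_{il}(S)+\sum_ix_i^2\,m_i(S).$$

Condition (B) does not ask for weak dependence. It holds automatically in the next two settings.

**Lemma 2.1.** *Let $\mu$ be a finite measure and let $f_1,\ldots,f_d$ take values in $[0,1]$. Put $c_S=\int\prod_{i\in S}f_i\,d\mu$ and $d\pi_S=c_S^{-1}\prod_{i\in S}f_i\,d\mu$. If all $m_i(S)\ge b$, then* (A) *and* (B) *hold.*

**Proof.** We have $E_Sf_i=m_i$, $\;E_Sf_if_l=m_{il}$ for $i\ne l$, and $f_i^2\le f_i$. ∎

This covers (1.1) when the $\psi_i$ are conditionally independent given $\theta$. Then $f_i(\theta)$ is the conditional density of $\psi_i$ at zero, divided by a known upper bound. The next lemma needs no conditional independence.

**Lemma 2.2.** *Let $p=e^{-U}$ on $\Omega\times R^d$, where $U$ is twice continuously differentiable in $\psi$ and $\|\nabla^2_\psi U\|_{op}\le L$. Let $\bar c_S<\infty$ be the integral of $p$ over $\{\psi_S=0\}$, and let $\pi_S$ be the corresponding density. Suppose that $\bar c_{S+i}/\bar c_S\ge a>0$ for all $S$ and $i\notin S$. Put $\kappa=L/(4a)$ and*

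$$c_S=\kappa^{-|S|}\bar c_S,\qquad f_i=\frac{\mathrm{sign}(\psi_i)\,\partial_iU}{2\kappa}.$$

*Then* (A) *and* (B) *hold with $b=4a^2/L$.*

**Proof.** Taylor's theorem gives $-U(\psi)+t\,\partial_iU(\psi)\le-U(\psi-te_i)+Lt^2/2$. Hence

$$E_S\,e^{t\partial_iU}\le e^{Lt^2/2}\quad\text{for all real }t. \tag{2.1}$$

Thus $p$ and its first two derivatives in the free coordinates are integrable over $\{\psi_S=0\}$. It follows that $p$ and $\partial_lp$ tend to zero along almost every line in a free coordinate direction.

Write $\epsilon_i=\mathrm{sign}(\psi_i)$. Integration along these lines gives, with all integrals over $\{\psi_S=0\}$,

$$-\tfrac12\int\epsilon_i\,\partial_ip=\bar c_{S+i},\qquad \tfrac14\int\epsilon_i\epsilon_l\,\partial_i\partial_lp=\bar c_{S+i+l}\quad(i\ne l),\qquad\int\partial_i^2p=0 .$$

The second identity uses the first one in the submodel $S+i$. The first shows that $E_Sf_i=m_i\ge a/\kappa=b$. Since $\partial_i\partial_lp=(\partial_iU\,\partial_lU-\partial_i\partial_lU)\,p$, the other two show that

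$$E_S\Big(\sum_ix_if_i\Big)^2\le\sum_{i\ne l}x_ix_lm_{il}+\frac{L}{4\kappa^2}|x|^2 .$$

Here $L/(4\kappa^2)=b\le m_i$, which proves (B). Also $b^2\le m_i^2\le E_Sf_i^2\le b$, so $b\le1$ and $m_i\le1$. Finally, (2.1) gives $E_Se^{|f_i|}\le2e^{b/2}<4$. ∎

For an estimator based on $n$ draws in total, we use the criteria of Chen and Shao (1997):
$$RE^2(\hat r)=E(\hat r/r-1)^2,\qquad ARE^2(\hat r)=\lim_{n\to\infty} n\,RE^2(\hat r).$$

**The chain estimator**

Take $n/d$ draws from each of $\emptyset,\{1\},\ldots,\{1,\ldots,d-1\}$, and multiply the respective sample means of $f_1,\ldots,f_d$. By (B), $\mathrm{Var}_Sf_i\le m_i(1-m_i)$. Hence $ARE^2\le d^2(1-b)/b$, with equality for indicators of independent events of probability $b$.

**Lattice path sampling**

Start a random walk at $\emptyset$, and move from $S$ to $S+i$ with probability $q_i(S)$. Let $\nu(S)$ be the probability that the walk visits $S$. The one-step ratios multiply to $r$ along every path, so for any $q$,

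$$\log r=\sum_{S\ne[d]}\nu(S)\sum_iq_i(S)\log m_i(S). \tag{2.2}$$

Given pilot values $\tilde m_i(S)\in[b,1]$, put $\tilde M(S)=\sum_i\tilde m_i(S)$ and $\tilde q_i=\tilde m_i/\tilde M$, with visiting probabilities $\tilde\nu$. Define $\log\tilde r$ by substituting $\tilde\nu,\tilde q,\tilde m$ in (2.2). Let $\bar A_S$ be the mean of $A=\sum_if_i$ over $n_S$ new draws from $\pi_S$. Our estimator is

$$\hat r=\tilde r\,\Big[1+\sum_{S\ne[d]}\tilde\nu(S)\Big\{\frac{\bar A_S}{\tilde M(S)}-1\Big\}\Big]. \tag{2.3}$$

## 3. Global Optimal Monte Carlo Errors

Fix $0<b<1$. A *procedure* makes at most $n$ independent draws. It chooses each submodel in the light of earlier results, possibly at random, and observes the vectors $f$. It knows only that the model belongs to $\mathcal M(d,b)$. Put

$$\mathcal E_n(d,b)=\inf_{\text{procedures}}\ \sup_{\mathcal M(d,b)}\ n\,RE^2(\hat r).$$

Define $\mathcal E_n(d,b,R)$ in the same way for procedures that never use more than $R$ distinct submodels in one execution.

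Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $b$. Let $s(v)=\sum_{u=1}^vu^{-1/2}\le2\sqrt v$. We use the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1): if $Z$ is a function of independent variables and $Z^{(a)}$ is obtained by redrawing the $a$th one, then

$$\mathrm{Var}\,Z\le\sum_aE\,\mathrm{Var}(Z\mid\text{all variables but the }a\text{th})=\sum_aE(Z-Z^{(a)})_+^2 .$$

Put
$$M(S)=\sum_im_i(S),\qquad \sigma^2(S)=\sum_{i\ne l}m_{il}(S)+M(S)-M(S)^2 .$$
By (B), $\mathrm{Var}_SA\le\sigma^2(S)$. At a single submodel $\sigma^2$ can be of order $j^2$. The first lemma shows that the size-biased walk nevertheless does as well as it would under independence.

**Lemma 3.1.** *For a model in $\mathcal M(d,b)$ and the walk with $q_i=m_i/M$,*

$$\Lambda:=\sum_{S\ne[d]}\nu(S)\frac{\sigma(S)}{M(S)}\le\Big(\frac{1-b}{b}\Big)^{1/2}s(d).$$

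**Proof.** Let $I$ be the index chosen at $S$. Then

$$E\,M(S+I)=\sum_i\frac{m_i}{M}\sum_{l\ne i}\frac{m_{il}}{m_i}=M-1+\frac{\sigma^2}{M}. \tag{3.1}$$

Let $E_{(j)}$ denote expectation at the time when $j$ indices are free, and put $v_j=j-E_{(j)}M$. Then $v_0=0$ and $v_j\le(1-b)j$. By (3.1),
$$\delta_j:=v_j-v_{j-1}=E_{(j)}(\sigma^2/M)\ge0 .$$
Summation by parts gives

$$\sum_{j=1}^d\delta_jj^{-1/2}=v_dd^{-1/2}+\sum_{j<d}v_j\{j^{-1/2}-(j+1)^{-1/2}\}\le(1-b)s(d).$$

Since $M\ge bj$, two applications of the Cauchy–Schwarz inequality yield

$$\Lambda=\sum_jE_{(j)}\frac\sigma M\le\sum_j\Big(\frac{\delta_j}{bj}\Big)^{1/2}\le\Big\{\frac{s(d)}b\sum_j\delta_jj^{-1/2}\Big\}^{1/2}.$$

The last two displays prove the lemma. ∎

For lower bounds we use *event models*. Here $T$ is a random subset of $[d]$ with law $\mu$, and $f_i=1\{i\in T\}$. Thus $c_S=\mu(T\supset S)$, and a draw from $\pi_S$ is a draw of $T$ given $T\supset S$. The next lemma is a form of the van Trees inequality (Gill and Levit (1995)) in which the direction of perturbation may depend on the data.

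**Lemma 3.2.** *Under $\mu_0$, let each index belong to $T$ independently with probability $\rho\in(b,1)$. Suppose that for every family $\mathcal F$ of at most $R$ subsets there is a function $\varphi_{\mathcal F}(T)$ such that*

$$\mathrm{Var}_{\mu_0}(\varphi_{\mathcal F}\mid T\supset S)\le v\quad(S\in\mathcal F),\qquad\varphi_{\mathcal F}([d])-E_{\mu_0}\varphi_{\mathcal F}\ge\Delta>0 .$$

*Then $\liminf_n\mathcal E_n(d,b,R)\ge\Delta^2/v$.*

**Proof.** Let $\mu_x(T)\propto\mu_0(T)e^{x_T}$ for $x\in[-\delta,\delta]^{2^d}$. For small $\delta$ these models belong to $\mathcal M(d,b)$. Give $x$ the prior density $\lambda(x)\propto\prod_T\cos^4\{\pi x_T/(2\delta)\}$.

Let $y=(S_t,T_t)_t$ be the record of the procedure, and let $g(x,y)$ be the joint density. By convexity we may take $\hat r$ to be a function of $y$. For each fixed $y$, let $D$ denote differentiation in $x$ in the direction $\varphi=\varphi_{\mathcal F}$, where $\mathcal F$ is the family of submodels appearing in $y$.

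Put $z=\hat r/r-1$, so that $Dz=-(z+1)D\log r$. For each $y$ we have $\int D(zg)\,dx=0$ and $\int D^2g\,dx=0$. Summing over $y$ gives

$$E\{z\,(D\log g-D\log r)\}=E\,D\log r,\qquad E(D\log g)^2=-E\,D^2\log g .$$

The rule for choosing submodels does not involve $x$. Therefore

$$D\log r=\varphi([d])-E_{\mu_x}\varphi,\qquad -D^2\log g=\sum_t\mathrm{Var}_{\mu_x}(\varphi\mid T\supset S_t)-D^2\log\lambda .$$

There are finitely many directions, so $D\log r$ is bounded, and $E|D^2\log\lambda|$ is bounded independently of $n$ and of the procedure. The Cauchy–Schwarz inequality now gives

$$(Ez^2)^{1/2}\big[\{n(v+\eta_\delta)\}^{1/2}+O(1)\big]\ge\Delta-\eta_\delta,$$

where $\eta_\delta\to0$ as $\delta\to0$. The maximum risk is at least $Ez^2$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Theorem 3.1.** *Let $V$ be binomial with parameters $d$ and $1-b$. Then*

$$\frac{\{E\,s(V)\}^2}{b}\le\liminf_n\mathcal E_n(d,b)\le\limsup_n\mathcal E_n(d,b)\le\frac{1-b}{b}\,s(d)^2\le\frac{4d(1-b)}b .$$

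*As $d\to\infty$ with $b$ fixed, all these quantities equal $\{4+o(1)\}\,d(1-b)/b$. The upper bound is achieved by a two-stage version of* (2.3).

**Proof.** We begin with the upper bound. In this part constants may depend on $d$ and $b$, and all bounds are uniform over $\mathcal M(d,b)$.

Take $\lceil n^{2/3}\rceil$ pilot draws from each submodel, and let $\tilde m_i(S)$ be the sample means projected on $[b,1]$. Their largest error $e$ satisfies $Ee^4=O(n^{-4/3})$. Form $\tilde\sigma^2(S)$ by substituting $\tilde m_i(S)\tilde m_l(S+i)$ for $m_{il}$ and $\tilde M$ for $M$, and taking the positive part. Allocate the remaining $n-o(n)$ draws, rounding down, in proportion to

$$\omega_S=\tilde\nu(S)\,\tilde\sigma(S)/\tilde M(S)+1/\log n .$$

Identity (2.2) holds for the walk $\tilde q$. Hence

$$\frac r{\tilde r}=\exp\Big\{\sum_{S,i}\tilde\nu\,\tilde q_i\log\frac{m_i}{\tilde m_i}\Big\}=1+\sum_S\tilde\nu\Big(\frac M{\tilde M}-1\Big)+O(e^2).$$

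Thus the bias of $\hat r/r$ given the pilot is $O(e^2)$, which contributes $o(1)$ to $n\,RE^2$. The conditional variance is at most

$$(\tilde r/r)^2\sum_S\frac{\tilde\nu(S)^2\sigma^2(S)}{\tilde M(S)^2\,n_S}. \tag{3.2}$$

If $e\le n^{-1/4}$, then $|\tilde\sigma-\sigma|=O(n^{-1/8})$. For large $n$ we then have $\tilde\nu\sigma/\tilde M\le\omega_S$ and $\sum_S\omega_S=\Lambda+o(1)$, so $n$ times (3.2) is at most $\Lambda^2+o(1)$. The event $e>n^{-1/4}$ has probability $O(n^{-1/3})$, and on it $n$ times (3.2) is $O(\log n)$. Lemma 3.1 completes the upper bound.

For the lower bound, apply Lemma 3.2 with $R=2^d$ and $\varphi(T)=-s(d-|T|)$. Given $T\supset S$, the $j$ free indicators are independent. If $V'$ is binomial with parameters $j-1$ and $1-\rho$, the Efron–Stein inequality gives

$$\mathrm{Var}(\varphi\mid T\supset S)\le j\rho(1-\rho)\,E\frac1{1+V'}=\rho(1-\rho^j)\le\rho .$$

Also $\varphi([d])-E\varphi=E\,s(d-|T|)$. Now let $\rho\downarrow b$. The statement for $d\to\infty$ follows from $s(v)\sim2\sqrt v$, the law of large numbers and bounded convergence. ∎

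This estimator draws from every submodel with a free index. The next theorem shows that exponentially many submodels are needed for a linear asymptotic error, and gives the best error available from fewer.

**Theorem 3.2.** *For $d\ge4$ and $d^2\le R\le2^d$,*

$$c\,\frac{d^2}{\log R}\le\liminf_n\mathcal E_n(d,b,R)\le\limsup_n\mathcal E_n(d,b,R)\le C\,\frac{d^2}{\log R}.$$

*The lower bound holds for all $2\le R\le2^d$.*

**Proof.** For the upper bound, split $[d]$ into $\lceil d/k\rceil$ blocks of size at most $k=\lfloor\log_2(R/d)\rfloor\ge c\log R$. Impose the blocks in turn, using the size-biased walk within each block, with the sums defining $A$, $M$ and $\sigma$ restricted to the current block. This uses at most $d2^k\le R$ submodels. Conditions (A) and (B) are inherited by each block, so Lemma 3.1 bounds the total $\Lambda$ by $C\lceil d/k\rceil\sqrt k$. The two-stage argument of Theorem 3.1 then gives the bound $Cd^2/k$.

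For the lower bound, take $\rho=(1+b)/2$ and $\gamma=(1-\rho)/2$. Given $\mathcal F$, let $\mathcal F'=\mathcal F\cup\{\emptyset,[d]\}$ and

$$\varphi(T)=\max_{B\in\mathcal F'}\{\gamma|B|-|B\setminus T|\}.$$

Then $\varphi([d])=\gamma d$. Choose $1\le u_0\le C\log R$ so that $(R+2)u^2e^{-2\gamma^2u}\le1$ for all $u>u_0$.

Fix $S\in\mathcal F'$ and condition on $T\supset S$. Let $\varphi_S$ be the same maximum restricted to sets with $|B\setminus S|\le u_0$. Taking $B=S$ shows that $\varphi_S\ge\gamma|S|$. A set with $|B\setminus S|=u$ contributes at most $\gamma|S|+\gamma u-|B\setminus T|$, where $|B\setminus T|$ is binomial with parameters $u$ and $2\gamma$. Hoeffding's inequality therefore gives

$$E(\varphi-\varphi_S)^2\le(R+2)\sup_{u>u_0}u^2e^{-2\gamma^2u}\le1 .$$

Let $B^*$ attain $\varphi_S$. Redrawing one free indicator lowers $\varphi_S$ by at most one, and can lower it only if that index is in $B^*\setminus S$. By the Efron–Stein inequality, $\mathrm{Var}\,\varphi_S\le u_0$. Hence $\mathrm{Var}(\varphi\mid T\supset S)\le2u_0+2$. The case $S=\emptyset$ also gives $E\varphi\le\gamma u_0+1$.

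If $d\ge2u_0+2/\gamma$, Lemma 3.2 applies with $\Delta=\gamma d/2$ and $v=2u_0+2$. Otherwise $d^2/\log R\le Cd$. Theorem 3.1 then suffices, because concavity of $s$ gives $E\,s(V)\ge(1-b)s(d)\ge(1-b)\sqrt d$. ∎

**Remark 3.1.** Event models are instances of (1.1). Let $\theta$ be uniform on $[0,1]$ and let $T=T(\theta)$. Given $\theta$, let the $\psi_i$ be independent, uniform on $[-\frac12,\frac12]$ if $i\in T$ and on $[1,2]$ otherwise. Then $f$ and $S$ determine the whole function $p(\theta,\cdot)$. The lower bounds therefore cover every method that uses a sampled $\theta$ only through this function, in the spirit of Kong et al. (2003). They do not cover methods that exploit an explicit formula for $p$ as a function of $\theta$.

**Remark 3.2.** It is not enough for the ratios to be bounded below along one order. Let $T=\{1,\ldots,G\}$, where $P(G\ge i)=2^{-i}$ for $0\le i\le d$. The ratios along the natural order equal $1/2$. But $G$ has variance at most $2$ in every submodel, and $d-EG\ge d-1$. The proof of Lemma 3.2, applied to nearby laws of $G$, gives an asymptotic error of at least $(d-1)^2/2$.

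## 4. Implementation with Polynomially Many Draws

We now simulate paths instead of summing over them. The choice of path adds an error, which we reduce by forecasting $m(S)$ as the walk proceeds. This requires control of all pairwise correlations, which we obtain from the stronger bias $q_i\propto m_i^2$.

Let $\Gamma(S)$ have zero diagonal and off-diagonal entries $m_{il}-m_im_l$, and put $K(S)=I+\Gamma(S)$. By (B) and the definition of $m_{il}$,

$$0\preceq\mathrm{Cov}_Sf\preceq K(S),\qquad m_l(S+i)=m_l+\Gamma_{il}/m_i . \tag{4.1}$$

Replacing $c_S$ by $2^{-|S|}c_S$, $f$ by $f/2$ and $b$ by $b/2$ preserves (A) and (B). We may therefore assume that $m_i\le1/2$.

A *bounded vector* at $S$ is a random element of $[0,1]^j$ with mean $m(S)$ whose covariance has operator norm at most $3\|K(S)\|_{op}$.

**Lemma 4.1.** *Let $0<\delta\le1/(8d)$. From $C\log(1/\delta)$ draws one can compute a vector that coincides with a bounded vector with probability at least $1-\delta$.*

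**Proof.** Let $\bar f$ be the sample mean, and let $f'$ be its projection on $[0,1]^j$. By (A) and Bernstein's inequality, $E(f_i'-\bar f_i)^2\le(\delta b)^2$ when $C$ is large enough.

Let $f^\circ$ equal $f'$ with probability $1-\delta$, and otherwise equal the constant vector $m+(1-\delta)(m-Ef')/\delta$. This constant lies in $[0,1]^j$, and $Ef^\circ=m$. Also $E|f^\circ-\bar f|^2\le4\delta d\le1/2$. Since $K$ has unit diagonal, (4.1) gives $\|\mathrm{Cov}f^\circ\|_{op}\le2\|K\|_{op}+1\le3\|K\|_{op}$. ∎

Put $Q(S)=\sum_im_i^2\in[b^2j,j]$, and let the walk use $q_i=m_i^2/Q$. Divide it into *stages*. A stage that begins with $h$ free indices lasts for $H=\lceil h/2\rceil$ steps, numbered $t=0,\ldots,H-1$, so that $h/2<j\le h$ at each step.

Within a stage, let $y_t\in[0,1]^h$ be $m(S_t)$ extended by zeros at the indices already imposed. Write $\|y\|^2=h^{-1}\sum_i y_i^2$, let $E_t$ denote expectation given everything before step $t$, and put

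$$X=m^TKm+\|K\|_F^2,\qquad\beta_t=X(S_t)/h^2 .$$

The next lemma takes the place of the pinning lemma.

**Lemma 4.2.** *In every stage, with $\Delta_t=y_{t+1}-y_t$,*

$$E\sum_t\beta_t\le C,\qquad E_t\|\Delta_t\|^2\le C\beta_t,\qquad\|E_t\Delta_t\|\le C\beta_t^{3/4}.$$

**Proof.** As in (3.1), $E_tQ(S_{t+1})=Q^{-1}\sum_{i\ne l}m_{il}^2$. Since $K\succeq0$,

$$\sum_{i\ne l}m_{il}^2=Q^2-\sum_im_i^4+2m^T\Gamma m+\|\Gamma\|_F^2\ge Q^2+X-3Q-j .$$

Hence $E_tQ(S_{t+1})-Q(S_t)\ge h\beta_t-3-b^{-2}$. Summing over the stage and using $0\le Q\le h$ proves the first bound.

If $i$ is chosen, $\Delta_t$ has entries $\Gamma_{il}/m_i$ at free $l\ne i$ and $-m_i$ at $i$. Therefore
$$h\,E_t\|\Delta_t\|^2=Q^{-1}\Big(\|\Gamma\|_F^2+\sum_im_i^4\Big)\le X/Q,$$
which proves the second bound.

The free entries of $E_t\Delta_t$ are $\{(Km)_l-m_l-m_l^3\}/Q$. Now $|Km|^2\le\|K\|_{op}\,m^TKm\le X^{3/2}$ and $1\le j\le X$. Thus $\sqrt h\,\|E_t\Delta_t\|\le3X^{3/4}/Q$, which proves the third bound. ∎

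At step $t$ we draw a fresh bounded vector $z_t$, extended by zeros. We forecast $y_t$ by exponential weighting of running means with restarts, a standard device in online prediction (Herbster and Warmuth (1998); Cesa-Bianchi and Lugosi (2006); Hazan and Seshadhri (2009)).

Let $\mathcal T\subset\{0,\ldots,H-1\}$ contain $0$, and let $\tau(t)$ be its last element not exceeding $t$. Let $g_t^{\mathcal T}$ be the mean of $z_{\tau(t)},\ldots,z_{t-1}$, taken as zero if $\tau(t)=t$. Let $\lambda(\mathcal T)$ be the probability of $\mathcal T$ when each positive time is included independently with probability $1/(H+1)$. The forecast $g_t$ is the average of the $g_t^{\mathcal T}$ with weights proportional to

$$\lambda(\mathcal T)\exp\Big\{-\tfrac12\sum_{u<t}\|g_u^{\mathcal T}-z_u\|^2\Big\}. \tag{4.2}$$

It can be computed in polynomial time by grouping the sets $\mathcal T$ according to $\tau(t)$.

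**Lemma 4.3.** *In every stage, $E\sum_t\|g_t-y_t\|^2\le C\sqrt h\,\log(2h)$.*

**Proof.** We first approximate $y_t$ by a step function. Start a segment at time $0$. For a segment starting at $\tau$, put $B_u=\beta_\tau+\cdots+\beta_{\tau+u-1}$. Start the next segment at $\tau+u$ for the first $u$ with $uB_u\ge1$, unless the stage has ended. Let $\mathcal T$ be the set of starting times, which are stopping times. Every segment but the last has $(uB_u)^{1/2}\ge1$, so the Cauchy–Schwarz inequality and Lemma 4.2 give

$$E|\mathcal T|\le1+E\Big(H\sum_t\beta_t\Big)^{1/2}\le C\sqrt h . \tag{4.3}$$

Suppose that time $\tau+u$, with $u\ge1$, is in the segment starting at $\tau$. Then $B_u<1/u$. By Lemma 4.2 and Hölder's inequality, the predictable part of $y_{\tau+u}-y_\tau$ has norm at most $Cu^{1/4}B_u^{3/4}\le Cu^{-1/2}$. On the same event the martingale part equals

$$\sum_{v=0}^{u-1}1\{\tau+v<H,\ B_{v+1}<1/u\}\,(\Delta_{\tau+v}-E_{\tau+v}\Delta_{\tau+v}).$$

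The indicators are predictable, so this sum has mean square at most $C/u$ given the past at $\tau$. Summing over $u$ and over segments, we obtain

$$E\sum_t\|y_t-y_{\tau(t)}\|^2\le C\log(2h)\,E|\mathcal T| . \tag{4.4}$$

Next we compare the forecast with this step function. For $z\in[0,1]^h$, the map $g\mapsto\exp(-\frac12\|g-z\|^2)$ is concave on $[0,1]^h$. If $Z_t$ is the sum of the weights (4.2), Jensen's inequality gives $\exp(-\frac12\|g_t-z_t\|^2)\ge Z_{t+1}/Z_t$. Multiplying over $t$ shows that, for all $\mathcal T$ simultaneously,

$$\sum_t\|g_t-z_t\|^2\le\sum_t\|g_t^{\mathcal T}-z_t\|^2+2\log\frac1{\lambda(\mathcal T)} .$$

Here $\log\{1/\lambda(\mathcal T)\}\le|\mathcal T|\log(H+1)+1$.

Within a segment, the $u$th observation raises the residual sum of squares by $1-1/u$ times the loss of the running mean, and that loss is at most one. The total loss of the running mean on the segment therefore exceeds that of any constant by at most $1+\log H$. Consequently

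$$\sum_t\big\{\|g_t-z_t\|^2-\|y_{\tau(t)}-z_t\|^2\big\}\le C|\mathcal T|\log(2h).$$

Both $g_t$ and $y_{\tau(t)}$ are determined before $z_t$ is drawn, and $E_tz_t=y_t$. The left side thus has expectation $E\sum_t\{\|g_t-y_t\|^2-\|y_{\tau(t)}-y_t\|^2\}$. Now apply (4.3) and (4.4). ∎

The forecast is corrected as follows. Given $g\in[b,1]^j$ and an integer $N$, take independent bounded vectors $v,v'$ and $u_a,u_a',w_a$ for $1\le a\le N$. Put $W=W_1W_2$, where

$$W_1=\sum_{k=0}^N\prod_{a=1}^k\Big(1-\frac{u_a^Tu_a'}{j}\Big),\qquad W_2=\frac1j\sum_iv_iv_i'\,(\ell_i-\log g_i),\qquad \ell_i=-\sum_{k=1}^N\frac1k\prod_{a=1}^k(1-w_{a,i}).$$

**Lemma 4.4.** *We have*
$$\Big|EW-\sum_iq_i\log(m_i/g_i)\Big|\le C(1-b^2)^N,\qquad \mathrm{Var}\,W\le C\|K\|_{op}/j .$$

**Proof.** The means of $W_1$ and $\ell_i$ are the truncated power series of $j/Q$ and $\log m_i$. Since $W_1$ and $W_2$ are independent, the first claim follows.

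Put $\zeta=(1-b^2)^{1/2}$. Each factor in the products over $a$ lies in $[0,1]$ and has mean at most $\zeta^2$, so its $L^2$ norm is at most $\zeta$. Hence $W_1$, $W_2$ and the $\ell_i$ have $L^2$ norm at most $C$. The derivative of $W$ in one coordinate of $u_a$, $u_a'$ or $w_a$ has $L^2$ norm at most $C\zeta^a/j$. For $v$ and $v'$ the bound is $C/j$. As $W$ is affine in each vector separately, the Efron–Stein inequality gives

$$\mathrm{Var}\,W\le3\|K\|_{op}\,E|\nabla W|^2\le C\|K\|_{op}/j. \qquad∎$$

**Algorithm: SBP (size-biased paths)**

**Step 1** Set $S=\emptyset$ and $Y=0$. Repeat Steps 2–4, always with fresh bounded vectors, until $S=[d]$.

**Step 2** Compute the forecast for the current stage, and project its free entries on $[b,1]$ to obtain $g$. Draw $z_t$ for later forecasts, and compute $W$.

**Step 3** Choose a free index $i$ uniformly, draw bounded vectors $u$ and $u'$, and accept $i$ with probability $u_iu_i'$. Repeat until an index $I$ is accepted.

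**Step 4** Add $\log g_I+W$ to $Y$, and replace $S$ by $S+I$.

**Step 5** Average $Y$ over $J$ independent paths, and return $\hat r=\exp(\bar Y)$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$. With suitable $N$ and $J$, Algorithm SBP can be run with at most*

$$C\,d^{3/2}\varepsilon^{-2}\log^3(d/\varepsilon)$$

*draws so that $P(|\hat r/r-1|\le\varepsilon)\ge3/4$ for every model in $\mathcal M(d,b)$.*

**Proof.** Suppose first that exact bounded vectors are available. Step 3 returns $i$ with probability $m_i^2/Q$, after at most $b^{-2}$ trials on average. Since the one-step ratios telescope,

$$Y-\log r=\sum_{\text{steps}}\{W-\log(m_I/g_I)\}.$$

Take $N=\lceil C\log(d/\varepsilon)\rceil$. By Lemma 4.4, the conditional means of these terms have absolute sum at most $\varepsilon/4$.

We have $q_i\le C/h$ and $\|K\|_{op}/j\le2\beta_t^{1/2}$, and the logarithm is Lipschitz on $[b,1]$. The conditional variance of a term is therefore at most $C\beta_t^{1/2}+C\|g_t-y_t\|^2$. By Lemmas 4.2 and 4.3 and the Cauchy–Schwarz inequality, these variances have expected sum at most $C\sqrt h\log(2h)$ over a stage. The values of $h$ decrease geometrically, so the martingale part of $Y-\log r$ has variance at most $C\sqrt d\log(2d)$.

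With $J=\lceil C\sqrt d\,\varepsilon^{-2}\log(2d)\rceil$, Chebyshev's inequality gives $|\bar Y-\log r|\le\varepsilon/2$ with probability at least $0.9$. On this event $|\hat r/r-1|\le\varepsilon$.

The expected number of bounded vectors used is at most $N^*=CJdN$. Stopping after $10N^*$ of them adds at most $0.1$ to the failure probability. Finally, use Lemma 4.1 with $\delta=1/(1000N^*)$, which adds at most $0.01$. The number of draws is at most $CN^*\log N^*$, as required. ∎

When dependence is weak, the linear rate is reached without asymptotics.

**Theorem 4.2.** *Suppose that, in addition, $\|\Gamma(S)\|_{op}\le\eta$ for all $S$, with $\eta$ known. Then the accuracy in Theorem 4.1 can be obtained from $Cd\,\varepsilon^{-2}\log^2(d/\varepsilon)$ draws, where $C$ now depends on $b$ and $\eta$.*

**Proof.** Let $S_t$ contain each index independently with probability $t$. Following Owen (1972), put $F(t)=E\log c_{S_t}$, and let $G(S)=\sum_i\log m_i(S)$. By (4.1),

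$$a_{il}:=\log\frac{m_i(S+l)}{m_i(S)}=\frac{\Gamma_{il}}{m_im_l}+O(\Gamma_{il}^2).$$

Each row of $\Gamma$ has Euclidean norm at most $\eta$, so $\sum_l(\sum_{i\ne l}a_{il})^2\le Cj$. It follows that $|\sum_{i\ne l}a_{il}|\le Cj$ and $\sum_l\{G(S+l)-G(S)\}^2\le Cj$. The Efron–Stein inequality gives $\mathrm{Var}\,G(S_t)\le C(1-t)d$. Differentiation gives

$$F'(t)=\frac{E\,G(S_t)}{1-t},\qquad|F''(t)|=\frac{|E\sum_{i\ne l}a_{il}|}{(1-t)^2}\le\frac{Cd}{1-t}.$$

Hence $\log r=\int_0^1 2uF'(1-u^2)\,du$, and the integrand is Lipschitz with constant $Cd$.

Choose $u$ uniformly in each of $J$ equal subintervals of $[0,1]$. At each $u$, draw $S_{1-u^2}$ and compute $2u^{-1}\sum_i\ell_i$. Average the $J$ results. As in Lemma 4.4, $\sum_i\ell_i$ estimates $G$ with bias at most $Cj(1-b)^N$ and variance at most $Cj$. Since $E(j\mid u)=u^2d$, the average has bias at most $Cd(1-b)^N$ and variance at most $Cd/J+Cd^2/J^3$. Take $J=\lceil Cd/\varepsilon^2\rceil$ and finish as in Theorem 4.1. ∎

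**Remark 4.1.** Of order $d/\varepsilon^2$ draws are necessary for small $\varepsilon$, even when $\Gamma=0$. Compare independent events of probability $\rho=(1+b)/2$ with independent events of probability $\rho(1+5\varepsilon/d)$. No estimate has relative error $\varepsilon$ for both models, while each draw contributes Kullback–Leibler divergence at most $C\varepsilon^2/d$.

## 5. Examples

### 5.1. Testing a precise null under a multimodal posterior

Let $\psi$ have a standard normal prior, independent of $\theta$, and assume that the posterior is proper. Suppose that the log-likelihood is twice continuously differentiable in $\psi$, with each first partial derivative in $\psi$ bounded by $B$ in absolute value and with Hessian in $\psi$ of norm at most $L-1$.

The full conditional density of $\psi_i$ at zero is bounded above, and is at least

$$\Big(\int e^{-x^2/2+B|x|}dx\Big)^{-1}\ge a:=\frac{e^{-B^2/2}}{2\sqrt{2\pi}} .$$

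Its mean under $\pi_S$ is $\bar c_{S+i}/\bar c_S$, so Lemma 2.2 applies. Theorem 3.1 gives $\limsup_n n\,RE^2\le8\pi Le^{B^2}d$ for the Bayes factor, and Theorem 4.1 applies as well. Neither bound involves the dimension of $\theta$ or the shape of the posterior in $\theta$.

### 5.2. Marginal likelihood from subsets of the data

Let $\mu$ be a proper prior, and let $f_i(\theta)$ be the probability of the $i$th of $d$ conditionally independent discrete observations. Then $\pi_S$ is the posterior given the observations in $S$, and $r$ is the marginal likelihood. Lemma 2.1 applies when each observed value has predictive probability at least $b$ given any subset of the others.

This holds, for example, for any binary regression whose success probabilities lie in $[b,1-b]$, whether or not it is correctly specified. Our estimators then need only ordinary posterior draws and pointwise likelihoods.

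### 5.3. Counting under constraints

Let $\mu$ be uniform on a finite set, and let $f_i$ indicate the $i$th of $d$ constraints. A draw from $\pi_S$ is a random solution of the problem with the other constraints deleted.

For instance, consider proper colorings of a graph with $d$ edges and maximum degree $\Delta$, using at least $\Delta+1$ colors. An endpoint of a deleted edge always has at least two available colors, so we may take $b=1/2$. Theorem 4.1 then counts the colorings to relative error $\varepsilon$ from $O(d^{3/2}\varepsilon^{-2}\log^3(d/\varepsilon))$ uniform colorings of subgraphs. The edge-by-edge scheme of Jerrum (1995) uses of order $d^2/\varepsilon^2$.

## 6. Conclusions

Under Conditions (A) and (B), the worst-case asymptotic price of $d$ extra dimensions is linear in $d$, with leading constant $4(1-b)/b$. It is achieved by a size-biased random path through the submodels. Dependence among the restrictions does not raise it, and neither does the dimension of the shared parameter.

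The sharp result has a limited range. Theorem 3.1 lets $n$ grow with $d$ fixed, and its estimator uses exponentially many submodels, which Theorem 3.2 shows to be unavoidable in that limit. With polynomially many draws, we have proved the near-linear rate only under weak dependence. In general we have placed the exponent of $d$ between $1$ and $3/2$, and its exact value is open. All our results count exact independent draws, so the cost of producing them by Markov chains must be assessed separately.

## References

Anand, K., Feng, W., Freifeld, G., Guo, H. and Wang, J. (2025). Approximate counting for spin systems in sub-quadratic time. *TheoretiCS* **4**.

Anari, N., Gao, R. and Rubinstein, A. (2024). Parallel sampling via counting. *Proc. 56th ACM Symposium on Theory of Computing*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

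Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, M.-H. and Shao, Q.-M. (1997). Estimating ratios of normalizing constants for densities with different dimensions. *Statist. Sinica* **7**, 607-630.

Chen, X., Chen, Z., Liu, K. and Zhang, X. (2026). Subquadratic counting via perfect marginal sampling. arXiv:2604.02235.

Chib, S. (1995). Marginal likelihood from the Gibbs output. *J. Amer. Statist. Assoc.* **90**, 1313-1321.

Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. *Ann. Math. Statist.* **42**, 204-223.

Fong, E. and Holmes, C. C. (2020). On the marginal likelihood and cross-validation. *Biometrika* **107**, 489-496.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* **13**, 163-185.

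Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59-79.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *Proc. 26th International Conference on Machine Learning*.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning* **32**, 151-178.

Huber, M. (2015). Approximation algorithms for the normalizing constant of Gibbs distributions. *Ann. Appl. Probab.* **25**, 974-985.

Jerrum, M. (1995). A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures Algorithms* **7**, 157-165.

Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43**, 169-188.

Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Math. Comp.* **29**, 121-136.

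Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. *Proc. 31st Conference on Learning Theory*.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *J. Roy. Statist. Soc. Ser. B* **65**, 585-618.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* **6**, 831-860.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* **19**, 385-403.

Owen, G. (1972). Multilinear extensions of games. *Management Sci.* **18**, 64-79.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*.

Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* **56**, Article 18.

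Verdinelli, I. and Wasserman, L. (1995). Computing Bayes factors using a generalization of the Savage-Dickey density ratio. *J. Amer. Statist. Assoc.* **90**, 614-618.
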